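\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Single-Copy Shadow Tomography in Time Independent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical shadow tomography (CST) estimates $M$ observables with $\tr(O_j^2)\le B$ to error $\epsilon$ from $O(B\epsilon^{-2}\log M)$ copies of a $d$-dimensional state, measured one at a time. For observables given by circuits of $F$ gates, Honjani and Heidari obtained running time $\tilde O(dBFM)$ at fixed accuracy, which is still exponential in the number of qubits. We remove the dimension from the running time. With the same order of copies, and still with non-adaptive single-copy measurements, our procedure takes time $F\cdot\poly(M,B/\epsilon^2)$. It compresses each copy to logarithmically many qubits and extracts, from that same copy, explicit matrices that represent the observables on the compressed register. The measurement depends on the observables. For black-box circuits this is necessary: without such dependence, the optimal cost at fixed $B$ and $\epsilon$, with polylogarithmically many copies, is $\tilde\Theta(M\sqrt d)$ circuit calls.
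\end{abstract}

\section{Introduction}
Full tomography of an $n$-qubit state $\rho$ requires a number of copies that grows quadratically with $d=2^n$. Shadow tomography, introduced by Aaronson \cite{Aar}, asks only for the expectations of $M$ given observables and needs far fewer copies, but it measures many of them jointly. The classical shadow tomography (CST) of Huang, Kueng and Preskill \cite{HKP} avoids joint measurements. If $\tr(O_j^2)\le B$ for all $j$, then random Clifford measurements on $O(B\epsilon^{-2}\log(M/\delta))$ separate copies give every expectation to error $\epsilon$ with probability $1-\delta$.

The obstacle is running time. Unless the observables have special structure, evaluating the CST estimator takes time exponential in $n$. Honjani and Heidari \cite{HH} moved this evaluation to a quantum computer. Their quantum-to-classical-to-quantum (QCQC) procedure takes time $\tilde O(dBFM)$ at fixed accuracy when each observable has a measurement circuit of $F$ gates. For the fidelity with one pure state, Vairogs and Yan \cite{VY} obtained $\tilde O(\sqrt d/\epsilon^4)$ circuit calls by amplitude estimation. Both costs are exponential in $n$.

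Polynomial time is known when joint measurements are allowed. Li \cite{Li} recently achieved it for all observables of operator norm at most one, using $O(\epsilon^{-2}\log^4M\log(M/\delta))$ copies in jointly measured batches of size $O(\epsilon^{-2}\log^4M)$. Without a bound on time, joint measurements on $O(\epsilon^{-2}\log M\log(M/\delta))$ copies suffice \cite{JHL,GPSTW}.

We show that polynomial time requires neither joint measurements nor more copies than CST. Our main result, Theorem~\ref{th:main}, uses
\[
O\Big(\frac{B}{\epsilon^2}\log\frac M\delta\Big)\ \text{copies}
\qquad\text{and}\qquad
F\cdot\poly\Big(M,\frac B{\epsilon^2},\log\frac1\delta\Big)\ \text{time},
\]
and applies the same measurement to each copy separately. It needs only the measurement circuits, with no knowledge of the traces of the observables and no way to prepare their eigenvectors. Its hypothesis is also weaker than that of \cite{HKP,HH}: the bound $B$ need only hold within each block of an unknown common block decomposition. To our knowledge, this is the first polynomial-time single-copy procedure with logarithmic dependence on $M$ for general circuit-specified observables of bounded Hilbert--Schmidt norm. For constant $B$, its copy bound is also below those of \cite{Li,JHL,GPSTW}.

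The polynomial has large degree, so we give two further procedures. The first replaces $d$ by $\sqrt d$ in the theorem of \cite{HH}, with the same copies and space. We prove a matching black-box lower bound for procedures that measure $\rho$ independently of the observables. The second estimates fidelities with $M$ efficiently preparable pure states in time $\tilde O(M^3F/\epsilon^3)$.

\subsection{Other related works}
Brand\~ao et al.\ \cite{Bra} gave a time-efficient procedure for low-rank measurements that are supplied as quantum states. Sinha \cite{Sin} gave one for general measurements with $\tilde O(\sqrt M/\epsilon^2)$ copies. Both keep quantum information across copies. With single-copy measurements, the list of all Pauli observables, for which $B=d$, needs $\Omega(d/\epsilon^2)$ copies \cite{CCHL}. The factor $B/\epsilon^2$ is therefore unavoidable in general.

Bluhm, Rauber and Wolf \cite{BRW} studied compression relative to a set of measurements, with classical side information, using explicit matrices. Compression of states that lie in a small subspace appears in \cite{BYC}. Our first step resembles the averaging isometry of Gowers and Hatami \cite{GH}, with a random walk in place of a finite group. Reading many expectations from one copy of an eigenstate is the idea behind protective measurement \cite{AAV}, state restoration \cite{Far} and catalytic tomography \cite{CK}. Those methods start from a gapped Hamiltonian or a verifier for the state. We have neither, and Lemma~\ref{lem:convex} shows that a random Hamiltonian can take their place.

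\section{Preliminaries and Model Formulation}
\noindent\textbf{Notations:} We write $[M]=\{1,\dots,M\}$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $M$, $B/\epsilon^2$ and $1/\delta$. Time counts one- and two-qubit gates and classical operations.

\subsection{Problem Formulation}
\begin{problem}[Shadow Tomography]\label{pb}
Given observables $O_1,\dots,O_M$, parameters $\epsilon>0$ and $\delta\in(0,1/2)$, and copies of an unknown state $\rho$, output $\hat o_1,\dots,\hat o_M$ that, with probability at least $1-\delta$, satisfy $|\hat o_j-o_j|\le\epsilon$ for all $j$, where $o_j=\tr(O_j\rho)$.
\end{problem}

As in \cite{HH}, each $O_j$ comes with a circuit that measures it. This is a unitary circuit $V_j$ of at most $F$ gates, acting on the system and zeroed ancillas. On any eigenvector of $O_j$, it writes the eigenvalue into an output register.

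\begin{definition}
The list $O_1,\dots,O_M$ is \emph{$B$-bounded} if there is an orthogonal decomposition $\mathbb C^d=\bigoplus_x\mathcal H_x$ into subspaces invariant under every $O_j$ such that $\tr(O_j^2|_{\mathcal H_x})\le B$ for all $j$ and $x$.
\end{definition}

The procedure is told $B$ but not the decomposition. Taking a single block shows that $\max_j\tr(O_j^2)\le B$ implies $B$-boundedness. In the proofs we divide the observables and $\epsilon$ by $\sqrt B$, so that $B=1$ and $\|O_j\|\le1$. We assume $\epsilon<\sqrt B$, since otherwise zero is a valid estimate.

\subsection{Classical Shadow Tomography}
A \emph{Clifford snapshot} of a state is the vector $\ket u=U^\dagger\ket b$, where $U$ is a uniformly random Clifford unitary and $b$ is the outcome of applying $U$ and measuring in the computational basis. Sampling and applying $U$ take time polynomial in the number of qubits.

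\begin{theorem}[\cite{HKP}]\label{th:hkp}
A Clifford snapshot of a state $\sigma$ of dimension $R=2^k$ satisfies $\EE\proj u=(\sigma+\II)/(R+1)$. For Hermitian $A$, the variable $(R+1)\bra uA\ket u-\tr A$ has mean $\tr(A\sigma)$ and variance at most $3\|A\|_2^2$.
\end{theorem}

QCQC estimates $\bra uO_j\ket u$ by preparing $\ket u$ and measuring $O_j$ a total of $O(d)$ times. This gives the result that we improve.

\begin{theorem}[\cite{HH}]\label{th:hh}
Suppose that $\max_j\tr(O_j^2)\le B$ and the traces $\tr O_j$ are known. For fixed $\epsilon$ and $\delta$, Problem~\ref{pb} can be solved with $O(B\log M)$ copies, $\tilde O(dBFM)$ time and $O(\polylog(d,M)+M\log M)$ classical registers.
\end{theorem}

\subsection{Standard Tools}
We use the following known facts.

\emph{(T1) Phase estimation \cite{Kit}.} On an eigenvector of a unitary with eigenphase in $[-1,1]$, the phase can be estimated to error $\alpha$ with failure probability at most $\beta$ using $O(\alpha^{-1}\log(1/\beta))$ controlled calls. These calls are the only operations on the system.

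\emph{(T2) Hamiltonian simulation \cite{BCCKS}.} Let a Hermitian $X$ be a known linear combination of $m$ unitaries, with coefficients of total absolute value at most $\tau$. Then controlled-$e^{iX}$ can be implemented to error $\xi$ with $\poly(m,\tau,\log(1/\xi))$ gates and controlled calls to these unitaries and their inverses.

\emph{(T3) Mean estimation \cite{KO}.} Given a circuit whose output has standard deviation $s$, a computationally efficient algorithm estimates its mean to error $s/m$ with probability at least $2/3$. It makes $O(m)$ controlled calls to the circuit and its inverse, and need not know $s$.

\emph{(T4) Singular value transformation \cite{GSLW}.} Suppose a circuit realizes a matrix $X$ as the block in which designated input and output qubits are zero. For $\gamma\in(0,1/2)$ there is an odd real polynomial $p$ of degree $O(\gamma^{-1}\log(1/\gamma))$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-\gamma/2$ on $[\gamma,1]$. The matrix obtained by applying $p$ to the singular values of $X$ can be realized with $O(\deg p)$ calls to the circuit and its inverse. The required angles take classical time $\tilde O((\deg p)^3)$ \cite{Haah}.

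\emph{(T5) Matrix analysis \cite{Kato,Bha}.} For Hermitian $X$ and $Y$, the eigenvalues and an orthonormal eigenbasis of $X+tY$ can be chosen real analytic in $t\in\mathbb R$ (Rellich). The sum of the $m$ largest eigenvalues is convex in the matrix (Ky Fan). If $f$ is $c$-Lipschitz on an interval containing both spectra, then $\|f(X)-f(Y)\|_2\le c\|X-Y\|_2$.

\section{Main Results}
Section~\ref{sec:main} proves the dimension-independent bound. Section~\ref{sec:qcqc} determines how far QCQC can go with measurements that ignore the observables, and Section~\ref{sec:fid} treats fidelities.

\subsection{CST after Compression}\label{sec:main}
Once small eigenvalues are removed, the observables act within each block on a subspace of polynomial dimension. We would like to run CST there, but the circuits give us no basis of this subspace. Our procedure uses the input copy to create coordinates. It first moves the relevant information into a small index register. It then uses what remains in the system to find out how the observables act on that register.

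Let $B=1$ and $\eta=\epsilon/10$. Define
\[
h(x)=\operatorname{sgn}(x)\max(|x|-\eta,0),\qquad S_j=h(O_j),\qquad U_j=e^{i\arcsin S_j},
\]
and put $S_0=\II$. For $j\in[M]$ we have $\|S_j-O_j\|\le\eta$ and $S_j=(U_j-U_j^\dagger)/2i$. Let $D=1+M\lceil\eta^{-2}\rceil$, let $R$ be the least power of two with $R\ge2D^2/\eta^2$, and set
\[
L=MR,\qquad K=2(M+1)R^2,\qquad \mu=\eta/D,\qquad \alpha=\eta\mu^2/3.
\]
Let $q$ be the number of calls in (T1) for error $\alpha$ and failure probability $\eta/K$, and let $T=(5KqD/\eta)^2$. All these parameters and their reciprocals are at most $\poly(M,1/\epsilon)$. One copy of $\rho$ is processed in three steps.

\medskip\noindent\textbf{Step 1.} Draw independent unitaries $W_1,\dots,W_R$, each a product of $L$ independent factors. A factor is $\II$ with probability $1/2$, and is each of $U_1,U_1^\dagger,\dots,U_M,U_M^\dagger$ with probability $1/(4M)$. Adjoin an index register of $\log_2R$ qubits and apply the isometry
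\[
\ket\phi\longmapsto R^{-1/2}\sum_{r=1}^R\ket r\otimes W_r\ket\phi .
\]

\noindent\textbf{Step 2.} For each $X=W_rS_jW_s^\dagger$ with $r,s\in[R]$ and $0\le j\le M$, form $(X+X^\dagger)/2$ and $(X-X^\dagger)/2i$. List these Hermitian operators as $a_1,\dots,a_K$. Each has norm at most one. Draw $g$ uniformly from $[0,1]^K$ and let $H=\sum_kg_ka_k$. For $k=1,\dots,K$ in turn, run phase estimation on the system for
\[
Z_k=e^{-iTH}e^{i(TH+a_k)},
\]
recording a phase in $[-\pi,\pi]$. Then discard the system.

\medskip\noindent\textbf{Step 3.} For each $j$, form the $R\times R$ matrix with $(r,s)$ entry $(x+iy)/R$, where $x$ and $y$ are the two phases recorded for $W_rS_jW_s^\dagger$. Let $\hat C_j$ be its Hermitian part. In $\hat C_0$, also replace negative eigenvalues by zero. For $j\in[M]$ compute
\[
\tilde A_j=(\hat C_0+\mu\II)^{-1/2}\hat C_j(\hat C_0+\mu\II)^{-1/2},\qquad
\hat A_j=\tilde A_j/\max(1,\|\tilde A_j\|_2).
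\]
Output $\hat A_1,\dots,\hat A_M$ and the index register. We write $\sigma$ for the state of this register conditioned on the classical data.

\medskip
We will show that $\EE\tr(\hat A_j\sigma)$ is close to $o_j$. For now all unitaries are taken to be exact.

The analysis reduces to dimension at most $D$. Every operation on the system is a controlled unitary from the unital algebra generated by the $S_j$, so it preserves their common invariant subspaces. Since the system is discarded, the entries of $\rho$ between different blocks $\mathcal H_x$ affect neither the output nor $o_j$. By linearity we may assume that $\rho=\proj\phi$ with $\ket\phi$ in one block $\mathcal H_x$. On that block, $O_j$ has at most $\eta^{-2}$ eigenvalues of magnitude above $\eta$. Therefore
\[
\mathcal S=\mathbb C\ket\phi+S_1\mathcal H_x+\dots+S_M\mathcal H_x
\]
has dimension $D_0\le D$ and is invariant under every $S_j$. In the next four lemmas all system operators are restricted to $\mathcal S$. In particular, $\|S_j\|_2\le1$ for $j\in[M]$.

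Suppose that the system were measured after Step 1 in an orthonormal basis $\{\ket v\}$ of $\mathcal S$. Outcome $v$ would leave the index register in the unnormalized state $E_v\rho E_v^\dagger$, where
\[
E_v=R^{-1/2}\sum_r\ket r\bra vW_r,\qquad
\Sigma_v:=E_v^\dagger E_v=\frac1R\sum_rW_r^\dagger\proj vW_r,\qquad \sum_v\Sigma_v=\II .
\]
The first lemma shows that the $\Sigma_v$ nearly commute with the observables, even if the basis depends on the $W_r$.

\begin{lemma}\label{lem:walk}
For every $j\in[M]$, $\ \EE\max_{\{v\}}\sum_v\|[S_j,\Sigma_v]\|_2\le2\eta$, where the maximum is over orthonormal bases of $\mathcal S$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(X)=\EE[U^\dagger XU]$, where $U$ is one random factor. Then $\EE[W_r^\dagger XW_r]=\Phi^L(X)$. The law of $U$ is invariant under inversion and has weight at least $1/2$ on $\II$. Hence $\Phi$ is self-adjoint for the Hilbert--Schmidt inner product, with spectrum in $[0,1]$. Moreover,
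\[
\langle X,X-\Phi(X)\rangle=\tfrac12\EE\|X-U^\dagger XU\|_2^2=\frac1{4M}\sum_{l=1}^M\|[U_l,X]\|_2^2 .
\]
Since $\|[U_j^\dagger,X]\|_2=\|[U_j,X]\|_2$, we have $\|[S_j,X]\|_2\le\|[U_j,X]\|_2$. Applying these facts to $\Phi^L(X)$ gives
\begin{equation}\label{eq:mean}
\|[S_j,\Phi^L(X)]\|_2^2\le4M\max_{0\le x\le1}x^{2L}(1-x)\,\|X\|_2^2\le\frac{4M}{2L+1}\|X\|_2^2\le\frac2R\|X\|_2^2 .
\end{equation}

Now let $\mathcal T_r(X)=[S_j,W_r^\dagger XW_r]$ and $\mathcal T=\frac1R\sum_r\mathcal T_r$. View these maps as $D_0^2\times D_0^2$ matrices. Conjugation by $W_r$ is unitary on the space of operators. So, if $s_a$ are the eigenvalues of $S_j$,
\[
\|\mathcal T_r\|_2^2=\sum_{a,b}(s_a-s_b)^2\le2D .
\]
Independence gives $\EE\|\mathcal T-\EE\mathcal T\|_2^2\le2D/R$. For any basis, the operators $\proj v$ are orthonormal and $\mathcal T(\proj v)=[S_j,\Sigma_v]$. By \eqref{eq:mean} and Cauchy--Schwarz,
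\[
\sum_v\|[S_j,\Sigma_v]\|_2\le D\sqrt{2/R}+\sqrt D\,\|\mathcal T-\EE\mathcal T\|_2 .
\]
The right side does not depend on the basis, and its expectation is at most $2D\sqrt{2/R}\le2\eta$.
\end{IEEEproof}

The matrices that Step 3 aims to recover are
\[
C_{v,j}=E_vS_jE_v^\dagger,\qquad A_{v,j}=(C_{v,0}+\mu\II)^{-1/2}C_{v,j}(C_{v,0}+\mu\II)^{-1/2}.
\]
The $(r,s)$ entry of $C_{v,j}$ is $\bra vW_rS_jW_s^\dagger\ket v/R$. The next lemma bounds the norm and the bias of the $A_{v,j}$.

\begin{lemma}\label{lem:ideal}
For every basis and every $j\in[M]$, we have $\|A_{v,j}\|_2\le1$ and
\[
\Big\|\sum_vE_v^\dagger A_{v,j}E_v-S_j\Big\|\le\eta+\frac12\sum_v\|[S_j,\Sigma_v]\|_2 .
\]
\end{lemma}
\begin{IEEEproof}
The matrix $J_v=(E_vE_v^\dagger+\mu\II)^{-1/2}E_v$ is a contraction and $A_{v,j}=J_vS_jJ_v^\dagger$. This proves the first claim.

Let $f(x)=x/\sqrt{x+\mu}$ and $f_v=f(\Sigma_v)$. The singular value decomposition of $E_v$ gives $E_v^\dagger J_v=f_v$. Therefore
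\begin{equation}\label{eq:double}
E_v^\dagger A_{v,j}E_v=f_vS_jf_v=\tfrac12(f_v^2S_j+S_jf_v^2)-\tfrac12[f_v,[f_v,S_j]] .
\end{equation}
For $x\ge0$ we have $0\le x-f(x)^2\le\mu$, so $\|\sum_vf_v^2-\II\|\le D\mu=\eta$. The first term on the right of \eqref{eq:double}, summed over $v$, is thus within $\eta$ of $S_j$.

For the second term, note that $f\ge0$ and $(f^2)'(x)=1-\mu^2/(x+\mu)^2\in[0,1]$. Hence
\[
(f(x)-f(y))^2\le|f(x)^2-f(y)^2|\le|x-y|\qquad(x,y\ge0).
\]
Comparing entries in an eigenbasis of $\Sigma_v$ gives $\|[f_v,[f_v,S_j]]\|_2\le\|[\Sigma_v,S_j]\|_2$. Summing over $v$ finishes the proof.
\end{IEEEproof}

It remains to show that Step 2 acts like a measurement in an eigenbasis of $H$ that also reveals all the numbers $\bra va_k\ket v$. The spectrum of $H$ may have arbitrarily small gaps. We show instead that the $a_k$ have small matrix elements across small gaps.

Fix $W_1,\dots,W_R$. Let $P_\lambda$ be the projector onto the eigenspace of $H$ with eigenvalue $\lambda$, and set
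\[
\Delta_k=\sum_\lambda P_\lambda a_kP_\lambda,\qquad
\Gamma_k=\sum_{\lambda\ne\lambda'}\frac{\|P_\lambda a_kP_{\lambda'}\|_2^2}{|\lambda-\lambda'|},
\]
where the second sum is over ordered pairs.

\begin{lemma}\label{lem:convex}
For almost every $g$, each $P_\lambda a_kP_\lambda$ is a multiple of $P_\lambda$. Moreover, $\EE_g\Gamma_k\le D^2$ for every $k$.
\end{lemma}
\begin{IEEEproof}
Fix $k$ and all coordinates of $g$ except $t=g_k$, and write $a=a_k$. By (T5), choose analytic eigenvalues $\lambda_v(t)$ and analytic orthonormal eigenvectors $\ket{v(t)}$ of $H$. Outside a finite subset of $[0,1]$, two eigenvalues coincide only if they coincide identically. We work outside this subset.

Put $a_{uv}=\bra ua\ket v$. Differentiating $H\ket v=\lambda_v\ket v$ gives
\begin{equation}\label{eq:pert}
a_{uv}=\lambda_v'\delta_{uv}+(\lambda_v-\lambda_u)\langle u|v'\rangle .
\end{equation}
Eigenvalues that coincide have the same derivative, so \eqref{eq:pert} shows that $P_\lambda aP_\lambda$ is a multiple of $P_\lambda$. Fubini's theorem gives the first claim.

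Next differentiate $\lambda_v'=a_{vv}$. Using \eqref{eq:pert} and $\operatorname{Re}\langle v|v'\rangle=0$, we get
\[
\lambda_v''=2\sum_{u:\lambda_u\ne\lambda_v}\frac{|a_{uv}|^2}{\lambda_v-\lambda_u}.
\]
On each interval between exceptional points, relabel so that $\lambda_1\ge\dots\ge\lambda_{D_0}$. Define
\[
\varphi(t)=\sum_{m=1}^{D_0-1}(\lambda_1+\dots+\lambda_m)=\sum_u(D_0-u)\lambda_u .
\]
On these intervals,
\[
\varphi''=2\sum_{u<v:\ \lambda_u\ne\lambda_v}(v-u)\frac{|a_{uv}|^2}{\lambda_u-\lambda_v}\ge\Gamma_k .
\]
By (T5), $\varphi$ is convex on all of $[0,1]$. Each ordered eigenvalue is $1$-Lipschitz in $t$, so $|\varphi'|\le D^2/2$. Convexity means that the jumps of $\varphi'$ at exceptional points are nonnegative. Hence $\int_0^1\Gamma_k\,dt\le D^2$. Averaging over the other coordinates proves the second claim.
\end{IEEEproof}

The last lemma is a Zeno estimate. Its proof is the usual integration by parts (see \cite{BFGY}), with $\Gamma_k$ replacing an inverse spectral gap.

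\begin{lemma}\label{lem:zeno}
$\|Z_k-e^{i\Delta_k}\|\le5\sqrt{\Gamma_k/T}$.
\end{lemma}
\begin{IEEEproof}
Drop the index $k$, and put $H_1=TH+a$ and $H_0=TH+\Delta$. Since $\Delta$ commutes with $H$,
\begin{equation}\label{eq:duhamel}
\|Z-e^{i\Delta}\|=\|e^{iH_1}e^{-iH_0}-\II\|=\Big\|\int_0^1e^{isH_1}(a-\Delta)e^{-isH_0}\,ds\Big\| .
\end{equation}
In an eigenbasis of $H$, let $\omega_{uv}=T(\lambda_u-\lambda_v)$. Let $X$ have entries $a_{uv}$ where $0<|\omega_{uv}|\le1$, and let $G$ have entries $a_{uv}/\omega_{uv}$ where $|\omega_{uv}|>1$. All their other entries are zero. Then $a-\Delta=X+[TH,G]$, and both $\|X\|_2^2$ and $\|G\|_2^2$ are at most $\Gamma/T$. Also,
\[
\frac d{ds}\big(e^{isH_1}Ge^{-isH_0}\big)=ie^{isH_1}\big([TH,G]+aG-G\Delta\big)e^{-isH_0}.
\]
Since $\|a\|,\|\Delta\|\le1$, integrating shows that $[TH,G]$ contributes at most $4\|G\|$ to \eqref{eq:duhamel}. The term $X$ contributes at most $\|X\|$.
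\end{IEEEproof}

Together, the lemmas give an efficient compression of a single copy.

\begin{theorem}\label{th:compress}
Let $O_1,\dots,O_M$ be $B$-bounded. In time $F\cdot\poly(M,B/\epsilon^2)$, one copy of any state $\rho$ can be converted into a state $\sigma$ on $O(\log(2MB/\epsilon^2))$ qubits and explicit Hermitian matrices $\hat A_1,\dots,\hat A_M$ such that, for every $j$,
\[
\tr(\hat A_j^2)\le B\ \text{ always},\qquad\text{and}\qquad|\EE\tr(\hat A_j\sigma)-o_j|\le\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
Take $B=1$. Step 3 enforces the norm bound, so we bound the bias and the time.

\emph{Replacing the unitaries.} Call the procedure \emph{ideal} if each $Z_k$ is replaced by $e^{i\Delta_k}$. Fix the $W_r$ and $g$, and defer all measurements. The final state vectors of the two procedures differ in norm by at most $q\sum_k\|Z_k-e^{i\Delta_k}\|$. By Lemmas~\ref{lem:convex} and~\ref{lem:zeno}, this has expectation at most $5KqD/\sqrt T=\eta$. The mean of $\tr(\hat A_j\sigma)$ is the expectation of the observable $\sum_z\proj z\otimes\hat A_j(z)$, where $z$ is the list of recorded phases. This observable has norm at most one. Hence the replacement changes $\EE\tr(\hat A_j\sigma)$ by at most $2\eta$.

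\emph{The ideal procedure.} Let $\{\ket v\}$ be an eigenbasis of $H$. By Lemma~\ref{lem:convex}, almost surely every $\Delta_k$ is diagonal in this basis, with entries $\bra va_k\ket v$. Step 2 then commutes with a measurement of the system in this basis. Since the system is discarded, we may insert that measurement right after Step 1. Given its outcome $v$, the index register is in the state proportional to $E_v\rho E_v^\dagger$, independently of the recorded phases. With conditional probability at least $1-\eta$, every recorded phase is within $\alpha$ of the corresponding $\bra va_k\ket v$.

On that event, $\|\hat C_j-C_{v,j}\|_2\le\sqrt2\alpha$ for $0\le j\le M$. Indeed, each raw entry has error at most $\sqrt2\alpha/R$, and projecting onto the Hermitian or the positive semidefinite matrices does not increase Hilbert--Schmidt distances.

Put $Y=(C_{v,0}+\mu\II)^{-1/2}$ and $\hat Y=(\hat C_0+\mu\II)^{-1/2}$. Both have operator norm at most $\mu^{-1/2}$, and (T5) gives $\|\hat Y-Y\|_2\le\mu^{-3/2}\alpha/\sqrt2$. We also have $\|C_{v,j}\|\le1$ and
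\[
\tilde A_j-A_{v,j}=\hat Y(\hat C_j-C_{v,j})\hat Y+(\hat Y-Y)C_{v,j}\hat Y+YC_{v,j}(\hat Y-Y).
\]
It follows that $\|\tilde A_j-A_{v,j}\|_2\le\sqrt2\alpha(\mu^{-1}+\mu^{-2})\le\eta$. The matrix $\hat A_j$ is the projection of $\tilde A_j$ onto the Hilbert--Schmidt unit ball, which contains $A_{v,j}$. So $\|\hat A_j-A_{v,j}\|_2\le\eta$ as well. Off the event, this distance is at most $2$.

For fixed $W_r$ and $g$, the ideal mean of $\tr(\hat A_j\sigma)$ is therefore within $3\eta$ of $\tr(\rho\sum_vE_v^\dagger A_{v,j}E_v)$. By Lemmas~\ref{lem:walk} and~\ref{lem:ideal}, the average of this quantity is within $2\eta$ of $\tr(\rho S_j)$, which in turn is within $\eta$ of $o_j$. With exact gates, the total bias is at most $2\eta+3\eta+2\eta+\eta=8\eta$.

\emph{Implementation.} We now work on the full space. To apply $U_j$, run $V_j$, apply the phase $e^{i\arcsin h(\lambda)}$ to its output $\lambda$, and run $V_j^\dagger$. On an eigenvector of $O_j$ the output is deterministic, so the ancillas return to zero. Controlling or negating the phase gives the controlled and inverse versions. The function $\arcsin\circ\,h$ is $\eta^{-1/2}$-Lipschitz on $[-1,1]$. Error $\xi$ thus costs $O(F)+\poly(1/\eta,1/\xi)$ gates.

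Step 1 makes at most $RL$ controlled calls to the $U_j^{\pm1}$. Each $a_k$ is a combination of at most four words of length at most $2L+1$ in the $U_j^{\pm1}$, with coefficients of total absolute value one. So (T2), with $m\le4K$ and $\tau\le TK+1$, implements both factors of $Z_k$. Step 2 makes $Kq$ calls to the $Z_k$. Step 3 is linear algebra on $R\times R$ matrices, and $\hat C_0+\mu\II$ has condition number $O(1/\mu)$.

There are $\poly(M,1/\epsilon)$ operations in total, and rounding each $g_k$ by $\xi$ changes each $Z_k$ by at most $2TK\xi$. Inverse-polynomial precision therefore adds at most $\eta$ to the bias. We round the output so that $\|\hat A_j\|_2\le1$ still holds. The bias is then at most $9\eta<\epsilon$, and the time is $F\cdot\poly(M,1/\epsilon)$.
\end{IEEEproof}

Running CST on the compressed register gives the main result.

\begin{theorem}\label{th:main}
Let $O_1,\dots,O_M$ be $B$-bounded, as is the case when $\max_j\tr(O_j^2)\le B$, and let each have a measurement circuit of at most $F$ gates. Then Problem~\ref{pb} can be solved by non-adaptive single-copy measurements on
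\[
N=O\big(B\epsilon^{-2}\log(M/\delta)\big)
\]
copies of $\rho$, in total quantum and classical time $F\cdot\poly(M,B/\epsilon^2,\log(1/\delta))$.
\end{theorem}
\begin{IEEEproof}
Take $B=1$. Apply Theorem~\ref{th:compress} with accuracy $\epsilon/2$ to copy $i$, using fresh randomness. Take a Clifford snapshot $\ket u$ of the index register and compute
\[
Y_{i,j}=(R+1)\bra u\hat A_j\ket u-\tr\hat A_j,\qquad j\in[M].
\]
This takes time $\poly(M,R)$. Conditioned on the classical data of the compression, Theorem~\ref{th:hkp} gives mean $\tr(\hat A_j\sigma)\in[-1,1]$ and variance at most $3$. Hence
\[
|\EE Y_{i,j}-o_j|\le\epsilon/2,\qquad\EE Y_{i,j}^2\le4 .
\]
For fixed $j$, the $Y_{i,j}$ are independent and identically distributed. By Chebyshev's inequality, the average of a group of $\lceil64/\epsilon^2\rceil$ of them is within $\epsilon$ of $o_j$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(M/\delta)\rceil$ such averages fails with probability at most $\delta/M$. A union bound over $j$ completes the proof.
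\end{IEEEproof}

When $M$, $F$, $B$ and $1/\epsilon$ are polynomial in $n$, the time bound falls from $2^n\poly(n)$ in Theorem~\ref{th:hh} to $\poly(n)$. We have not optimized the polynomial: a direct count gives $\tilde O(M^{36})$ circuit calls at fixed $B/\epsilon^2$. Apart from storing and addressing the input circuits, the classical space is $\poly(M,B/\epsilon^2,\log(1/\delta))$. This does not depend on $d$, but it grows faster with $M$ than in Theorem~\ref{th:hh}.

The block hypothesis also covers lists for which $\tr(O_j^2)$ is exponentially large.

\begin{corollary}
Let $\|O_j\|\le\lambda$ for all $j$. Theorem~\ref{th:main} applies with
\begin{enumerate}
\item $B=r\lambda^2$, if every $O_j$ has rank at most $r$;
\item $B=r\lambda^2$, if $O_j=U(O_j'\otimes\II)U^\dagger$ for one unknown unitary $U$, one tensor factorization, and operators $O_j'$ of rank at most $r$;
\item $B=(n+1)\lambda^2$, if all $U^\dagger O_jU$ commute with permutations of the qubits, for one unknown unitary $U$.
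\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first case use one block. In the second, use one block for each basis vector of the second tensor factor. In the third, Schur--Weyl duality gives common invariant blocks of dimension at most $n+1$.
\end{IEEEproof}

\subsection{Optimal QCQC with Clifford Measurements}\label{sec:qcqc}
Call a procedure \emph{measure-first} if it measures $\rho^{\otimes N}$ independently of the observables and afterwards uses only the classical outcome and the circuits $V_j$. QCQC is of this type.

We first speed up its second phase. Following the idea of \cite{VY}, we replace repeated measurement by quantum mean estimation. We combine the estimates by the multilevel method of Giles \cite{Gil}, used with quantum mean estimation also in \cite{SZ}, so that the cost stays linear in $B/\epsilon^2$.

\begin{theorem}\label{th:sqrt}
Suppose that $\max_j\tr(O_j^2)\le B$ and the traces $\tr O_j$ are known. Then Problem~\ref{pb} can be solved from $O(B\epsilon^{-2}\log(M/\delta))$ Clifford snapshots in time $\tilde O(\sqrt d\,BFM/\epsilon^2)$, with $O(M\log(M/\delta))+\polylog(d,M,B/\epsilon^2)$ classical registers.
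\end{theorem}
\begin{IEEEproof}
Take $B=1$ and fix $j$. For snapshot $i$, let $x_i=\bra{u_i}O_j\ket{u_i}$ and $y_i=(d+1)x_i-\tr O_j$. Measuring $O_j$ on $\ket{u_i}$ gives an outcome with mean $x_i$ and variance $s_i^2\le\bra{u_i}O_j^2\ket{u_i}$. By Theorem~\ref{th:hkp}, $\EE s_i^2\le2/(d+1)$.

Run (T3) with $m=2^l\lceil\sqrt d\rceil$, take the median of $O(\log(dm))$ runs, and clip it to $[-1,1]$. The error exceeds $s_i/m$ with probability at most $1/(4dm^2)$. The conditional mean squared error is thus at most $(s_i^2+1/d)/m^2$. Substituting this estimate for $x_i$ gives a variable $y_{i,l}$ with
\[
\EE(y_{i,l}-y_i)^2\le\frac{3(d+1)^2}{4^ld^2}\le12\cdot4^{-l}.
\]
For a group of $N_0=2^{l_0}$ snapshots, compute
\[
\bar y=\frac1{N_0}\sum_{i\le N_0}y_{i,0}+\sum_{l=1}^{l_0}\frac{2^l}{N_0}\sum_{i\le N_0/2^l}(y_{i,l}-y_{i,l-1}).
\]
Its mean telescopes to $\EE y_{1,l_0}=o_j+O(1/N_0)$. Within each level the summands are independent, so level $l$ has standard deviation $O(2^{-l/2}N_0^{-1/2})$. For $l=0$ this also uses $\operatorname{Var}y_i\le3$. By the triangle inequality, $\bar y$ has standard deviation $O(N_0^{-1/2})$.

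Some $N_0=O(\epsilon^{-2})$ therefore gives error at most $\epsilon$ with probability at least $3/4$. We take the median over $O(\log(M/\delta))$ groups as before. For each group and observable, every level makes $\tilde O(N_0\sqrt d)$ calls of cost $O(F)+\poly(n)$. Snapshots can be processed one at a time, keeping one running sum for each group and observable.
\end{IEEEproof}

\begin{remark}\label{rem:bit}
The same proof applies if $O_j\succeq0$, $\tr O_j\le1$, and the circuit outputs a bit with mean $\bra uO_j\ket u$ on input $\ket u$. In that case $s_i^2\le\bra{u_i}O_j\ket{u_i}$, and again $\EE s_i^2\le2/(d+1)$.
\end{remark}

For the lower bound we treat the circuits as black boxes. A call applies one $V_j$ or its inverse, possibly controlled. The index $j$ is chosen classically and may depend on earlier outcomes. The proof adapts the marked-state problem of Aaronson and Kuperberg \cite{AK}, with a measurement record in place of a classical witness.

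\begin{theorem}\label{th:lower}
Let $d\ge32$. Suppose a measure-first procedure solves Problem~\ref{pb} for all rank-one projectors, with $\epsilon=1/4$ and $\delta=1/10$, using $N$ copies and at most $Q$ calls. Then
\[
Q\ge\frac M{80}\sqrt{\frac{d+N}{N+1}},
\]
even if the $N$ copies are measured jointly.
\end{theorem}
\begin{IEEEproof}
Use $V_i=(\II-O_i)\otimes\II+O_i\otimes\mathsf X$, where $\mathsf X$ flips the output bit. In experiment 0, let $\rho=\proj\psi$ and $O_i=\proj{\phi_i}$ for independent Haar-random vectors. Some fixed $j$ receives at most $Q/M$ calls in expectation. Experiment 1 replaces $O_j$ by $\proj\psi$. Experiment 2 replaces $V_j$ by the identity.

Define a test that runs the procedure and accepts if it attempts more than $q_0=10Q/M$ calls to $V_j$, or if it ends with $\hat o_j>1/2$. In experiment 0, Markov's inequality bounds the probability of too many calls by $1/10$, and that of $o_j>1/4$ by $4/d$. The test thus accepts with probability at most $1/10+4/d+\delta<0.4$. In experiment 1 it accepts with probability at least $0.9$.

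Fix the $\phi_i$ with $i\ne j$, and let $\{\Lambda_y\}$ be the initial measurement. In experiment 2, let $\tau_{t,y}$ be the state of the queried system just before the $t$th call to $V_j$, given outcome $y$. It is subnormalized if that call may not occur. Given $y$, it depends on neither $\psi$ nor $\phi_j$.

We have $\|(V_j-\II)\chi\|\le2\|O_j\chi\|$ for every vector $\chi$. By the hybrid argument \cite{BBBV} and Jensen's inequality, the acceptance probability in experiment 0 or 1 differs from that in experiment 2 by at most
\[
2\sum_{t\le q_0}\sqrt{\EE\tr(O_j\tau_{t,y})},
\]
with $O_j$ taken from the experiment in question. In experiment 0 the expectation is at most $1/d\le(N+1)/(d+N)$.

For experiment 1 we use the standard bound on pure-state estimation. Let $\Pi_N$ project onto the symmetric subspace of $N$ copies. Since $\Pi_{N+1}\preceq\Pi_N\otimes\II$, the expectation is
\[
\frac{\sum_y\tr\big((\Lambda_y\otimes\tau_{t,y})\Pi_{N+1}\big)}{\tr\Pi_{N+1}}\le\frac{\tr\Pi_N}{\tr\Pi_{N+1}}=\frac{N+1}{d+N}.
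\]
Averaging over the remaining $\phi_i$ gives $1/2\le4q_0\sqrt{(N+1)/(d+N)}$, which is the claim.
\end{IEEEproof}

For rank-one projectors at constant accuracy and with $N=\polylog(d,M)$, Theorem~\ref{th:sqrt} is thus optimal among measure-first procedures up to logarithmic factors. Theorem~\ref{th:main} works with the same black boxes and single-copy measurements, so its exponential advantage comes from calling the circuits before the copy is destroyed.

\subsection{CST for Fidelity Estimation}\label{sec:fid}
If the observables project onto states that we can prepare, then these states already provide coordinates. Compression reduces to a polar decomposition, after which Theorem~\ref{th:sqrt} applies in dimension $O(M)$.

\begin{theorem}
Let $O_j=\proj{\psi_j}$, where each $\ket{\psi_j}$ has a preparation circuit of at most $F$ gates. Then Problem~\ref{pb} can be solved by non-adaptive single-copy measurements on $O(\epsilon^{-2}\log(M/\delta))$ copies in time $\tilde O(M^3F/\epsilon^3)$.
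\end{theorem}
\begin{IEEEproof}
Use an index register whose dimension is the least power of two above $M$, with basis $\ket0,\ket1,\dots$. Prepare a uniform superposition over $j\in[M]$ and, controlled on $j$, invert the preparation of $\ket{\psi_j}$. This realizes $X=M^{-1/2}\sum_j\ket j\bra{\psi_j}$ with $\tilde O(MF)$ gates.

Let $\eta=\epsilon/4$ and apply (T4) with $\gamma=\eta/\sqrt M$. This realizes a contraction $J$ with $F'=\tilde O(M^{3/2}F/\epsilon)$ gates. Since $O_j\preceq MX^\dagger X$,
\begin{equation}\label{eq:polar}
\|(\II-J^\dagger J)\ket{\psi_j}\|\le\sqrt M\max_{0\le x\le1}x\big(1-p(x)^2\big)\le\eta .
\end{equation}
Apply this circuit to a copy of $\rho$, and reset the index register to $\ket0$ if the designated output qubits are not zero. The result is
\[
\sigma=J\rho J^\dagger+\big(1-\tr(J\rho J^\dagger)\big)\proj0 .
\]
Let $A_j=JO_jJ^\dagger$. We have $J^\dagger\ket0=0$, so \eqref{eq:polar} gives $|\tr(A_j\sigma)-o_j|\le2\eta$ and $1-\eta\le\tr A_j\le1$.

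On input $\ket u$, run the inverse circuit, check that it applied $J^\dagger$, and test for $\ket{\psi_j}$. Both checks pass with probability $\bra uA_j\ket u$. By Remark~\ref{rem:bit}, Theorem~\ref{th:sqrt} estimates all $\tr(A_j\sigma)$ to error $\eta$. Using $1$ in place of $\tr A_j$ adds at most $\eta$, so the total error is at most $4\eta=\epsilon$. The time is $\tilde O(\sqrt M\,F'M/\epsilon^2)=\tilde O(M^3F/\epsilon^3)$.
\end{IEEEproof}

\section{Conclusion}
For observables of bounded Hilbert--Schmidt norm given by circuits, the copy complexity of Clifford CST can be achieved with single-copy measurements in time independent of the dimension. With black-box circuits and few copies, this requires the measurement to depend on the observables. Otherwise the best possible dependence on the dimension is $\sqrt d$, up to logarithmic factors. We do not know the optimal exponent of $M$ in Theorem~\ref{th:main}, nor whether its classical space can be made nearly linear in $M$.

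\end{document}
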